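# Long-Horizon Return Predictability under Linear Aggregation in a Pure-Jump Model: Three Sample Correlations Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when long-horizon return predictability can be detected from horizons of the same order as the sample size $n$. The setting is the pure-jump model of Hsieh, Hurvich and Soulier (2022), with positive drift, Gaussian shocks and a memory parameter $d$ bounded away from $1/2$. The data are the sample correlations between future returns and past realized variance at a fixed number of such horizons, chosen in advance. Let $\eta n$ be the smallest range of three of the horizons, with $\eta=1$ if there are fewer than three. We prove that a test of $d=0$ against $d=d_n$ with both error probabilities tending to zero exists if and only if $d_n\log(1/\eta)\to\infty$. Thus two horizons never suffice, and neither do well-separated horizons. Three consecutive horizons suffice for every fixed alternative, because the second difference of their correlations has exact order $n^{-3/2-d}$. No such choice of horizons gives consistent detection when $d_n=O(1/\log n)$.

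## 1 Introduction

Evidence for return predictability is often drawn from horizons that make up a sizable part of the sample. Richardson and Stock (1989) therefore studied multiyear returns with the horizon held at a fixed fraction of the sample size. This framework is known as linear aggregation. Valkanov (2003) used it to obtain limit laws for long-horizon regressions. Bandi and Perron (2008) regressed future market returns on past realized variance. Sizova (2013) allowed the predictor to have long memory, and showed that the sample correlation then converges to a functional of fractional Brownian motion.

Linear aggregation has a cost in power. Deo and Richardson (2003) proved that it makes the variance ratio test inconsistent. Hsieh, Hurvich and Soulier (2022), henceforth HHS, noted that Sizova's limit theorem has the same consequence for the correlation test. They introduced a transaction-level model in which the long-horizon correlation is $2^{2d}-1$, and their simulations indicate that the test is inconsistent there too. This led them to horizons of order $n^\kappa$ with $\kappa<1$.

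These results concern one statistic at one horizon, whereas empirical studies report several horizons. Earlier work suggests that the additional horizons should not help. Boudoukh, Richardson and Whitelaw (2008) showed that estimates at neighboring horizons are almost perfectly correlated under the null hypothesis. In Müller and Watson (2008), a fixed number of low-frequency averages carries only a bounded amount of information about persistence. Efficiency theory for fractional processes observed in noise, such as Szymanski and Takabatake (2023), concerns the full sample. We know of no earlier result on the information in a set of long-horizon correlations.

This paper gives an exact criterion in the HHS model with Gaussian shocks. Throughout, a sequence of tests is called *consistent* if both of its error probabilities tend to zero. Our first result is a lower bound for every test based on a fixed number of sample correlations. No such test is consistent unless three of the horizons lie within $o(n)$ of one another, even when all nuisance parameters are known. Our second result is that any three such horizons give a consistent test, and a consistent estimator of the long-horizon correlation. The information lies in the roughness of the sample correlation as a function of the horizon. The two results match, and give the detection boundary for every configuration of horizons.

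Measuring roughness by second differences is a familiar idea; see Istas and Lang (1997). We bound densities by varying finitely many Gaussian directions, as in the stratification method of Davydov, Lifshits and Smorodina (1998). We also use the stability of the linear spline basis (de Boor, 1978) and an elementary form of polynomial anti-concentration (compare Carbery and Wright, 2001). The step specific to this problem is a perturbation of the two ends of the sample, which makes all the correlations approximately linear in the returns.

Section 2 describes the model. Section 3 gives the order of the curvature of the sample correlations, and Section 4 contains the lower bound and the detection criterion. Section 5 compares the results with HHS, and Section 6 concludes. All proofs are in the Appendix.

## 2 The Model

### 2.1 Log Price Model

Time is measured in days. Let $B$ be a standard fractional Brownian motion with Hurst index $1/2+d$, and put
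$$Z(t)=B(ct)-B(ct-1).$$
Given $Z$, the transactions form a Poisson process $N$ with intensity $\lambda e^{Z(t)}$. The log price is
$$\log P(t)=\sum_{i=1}^{N(t)}(\mu+e_i),$$
where the shocks $e_i$ are i.i.d. $N(0,\sigma^2)$ and independent of $(Z,N)$. This is the HHS model, with the shock distribution used in their simulations.

The parameters $c,\lambda,\sigma>0$ and $\mu\ge0$ are fixed. HHS assume $\mu>0$. The memory parameter may depend on the sample size, but always lies in $[0,\bar d]$ for a fixed $\bar d\in(0,1/2)$. We write $\mathbb P_d$ for the law of the model.

### 2.2 Sample Correlations and Horizons

The daily return is $r_t=\log P(t)-\log P(t-1)$. We observe $n$ months of $m$ days each. Let $x_j$ and $y_j$ be the sums of $r_t$ and $r_t^2$ over month $j$. For a horizon of $k$ months, $\hat\rho_k$ is the sample correlation of the pairs
$$\Big(\sum_{p=j+1}^{j+k}x_p,\ \sum_{q=j-k+1}^{j}y_q\Big),\qquad j=k,\dots,n-k. \tag{2.1}$$
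We set $\hat\rho_k=0$ if its denominator vanishes.

Fix $K\ge1$ and $\varepsilon\in(0,1/4)$. The horizons are deterministic integers, depending on $n$, with
$$\varepsilon n\le k_1<\dots<k_K\le(1/2-\varepsilon)n. \tag{2.2}$$
Put $\theta_i=k_i/n$ and $\hat{\boldsymbol\rho}=(\hat\rho_{k_1},\dots,\hat\rho_{k_K})$. Define
$$\delta=\min_{1\le i\le K-2}(k_{i+2}-k_i),\qquad \eta=\delta/n,$$
with $\delta=n$ and $\eta=1$ if $K\le2$. The assumptions of this section apply to all results below.

## 3 Return Predictability and Curvature

Let $d^*=d$ if $\mu>0$, and $d^*=0$ if $\mu=0$. For fixed parameters, the population correlation of the pair (2.1) converges as $k\to\infty$ to
$$\rho_\infty=2^{2d^*}-1.$$
For $\mu>0$ this is Theorems 3.1 and 3.2 of HHS. For $\mu=0$ the returns are martingale differences, so the correlation is zero at every horizon.

For three horizons, define the normalized second divided difference
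$$D=\eta^{-1/2}\left(\frac{\hat\rho_{k_3}-\hat\rho_{k_2}}{\theta_3-\theta_2}-\frac{\hat\rho_{k_2}-\hat\rho_{k_1}}{\theta_2-\theta_1}\right). \tag{3.1}$$
We say that $T_n$ is *bounded away from zero in probability* if $\mathbb P(|T_n|\le s_n)\to0$ whenever $s_n\to0$.

**Theorem 3.1.** *Let $K=3$ and $\eta\to0$, and let $d=d_n$ be any sequence in $[0,\bar d]$. Suppose that $\mu>0$, or that $\mu=0$ and $\delta\to\infty$. Then $\eta^{-d^*}D$ is bounded in probability and bounded away from zero in probability.*

In particular, if $\mu>0$ and $k$ is in the range (2.2), then
$$\hat\rho_{k+1}-2\hat\rho_k+\hat\rho_{k-1}\quad\text{has exact order}\quad n^{-3/2-d}.$$

The exponent has a simple origin. The second difference of the numerator of $\hat\rho_k$ contains single months, such as $x_{2k}$, multiplied by centered sums of order $n^{1/2+d}$. The denominator has order $n^{2+2d}$. Predictability therefore makes the curve $k\mapsto\hat\rho_k$ smoother. The case $\mu=0$ shows that long memory in volatility alone does not.

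## 4 Statistical Inference under Linear Aggregation

A test based on $\hat{\boldsymbol\rho}$ is any measurable, possibly randomized, function of that vector. It may depend on $n$, on the horizons, and on all the parameter values under both hypotheses. This class includes every joint test built from the regression $R^2$'s or the ordinary $t$-statistics, rescaled or not.

**Theorem 4.1.** *Let $\mu>0$, and suppose that $d_n\log(1/\eta)$ is bounded. Then there is $\alpha_0>0$ such that every sequence of tests based on $\hat{\boldsymbol\rho}$ satisfies*
$$\liminf_{n\to\infty}\big\{\mathbb P_0(\text{reject})+\mathbb P_{d_n}(\text{accept})\big\}\ge\alpha_0 .$$

Together with Theorem 3.1, this gives the exact criterion.

**Theorem 4.2.** *Let $\mu>0$. A consistent sequence of tests of $d=0$ against $d=d_n$, based on $\hat{\boldsymbol\rho}$, exists if and only if*
$$d_n\log(1/\eta)\to\infty .$$

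For a fixed alternative the condition is $\eta\to0$. It fails for any two horizons, however close, and for any finite set of distinct fixed fractions of the sample. Since $\eta\ge2/n$, it also fails for every choice of horizons when $d_n=O(1/\log n)$. Three consecutive horizons attain this boundary.

The following procedures need no nuisance parameters.

**Corollary 4.3.** *Let $\eta\to0$, and compute $D$ from three horizons whose range is $\delta$. If $\mu=0$, assume also that $\delta\to\infty$.*

*(i) For fixed parameters, the probability that $|D|\le1/\log(1/\eta)$ tends to $0$ if $\rho_\infty=0$, and to $1$ if $\rho_\infty>0$.*

*(ii) Let $\hat d$ be $\log|D|/\log\eta$, truncated to $[0,1/2]$. Uniformly in $d\in[0,\bar d]$, both $\hat d-d^*$ and $2^{2\hat d}-1-\rho_\infty$ are $O_p(1/\log(1/\eta))$.*

*(iii) If $\mu>0$, this rate is minimax. For every $M>0$ and every estimator $\tilde d$ based on $\hat{\boldsymbol\rho}$,*
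$$\liminf_{n\to\infty}\ \sup_{0\le d\le\bar d}\mathbb P_d\big(|\tilde d-d|\ge M/\log(1/\eta)\big)>0 .$$

**Remark 4.4.** Theorem 4.1 shows that the power cannot tend to one at any level below $\alpha_0$. We do not compute $\alpha_0$, and we make no claim about larger levels. The theorem concerns the correlations only. It does not cover tests that also use the sample variances or the daily data.

## 5 Comparison with Hsieh, Hurvich and Soulier (2022)

Under linear aggregation, HHS consider the test that rejects when one sample correlation is large. They point out that Sizova's dynamics differ from theirs, and their evidence for inconsistency in their own model is numerical. Theorem 4.1 proves a lower bound in that model, for all tests and any fixed number of horizons.

Convergence in distribution under both hypotheses would not be enough for this. Three consecutive correlations differ by $o_p(1)$, so their joint weak limits contain no more information than those of one correlation. Yet they separate the hypotheses. Our proof therefore compares densities, and this is the main reason for assuming Gaussian shocks.

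Theorem 4.2 shows that power-law aggregation is not needed for consistency. Moreover, the test in Corollary 4.3 does not require the dependence range of the null model, which HHS use to decide how many returns to skip. On the other hand, the lower bound gives a quantitative reason to leave the linear framework. With finitely many correlations, consistent detection of a vanishing $\rho_\infty$ requires $\rho_\infty\log n\to\infty$. The three-horizon test identifies this boundary, and we do not propose it for samples of the usual length.

## 6 Conclusion

In the HHS model with Gaussian shocks, consistent detection from finitely many correlations under linear aggregation is governed by the range of the closest three horizons. It is possible exactly when $d_n\log(1/\eta)\to\infty$, and one second difference achieves it. The corresponding boundary for a growing number of horizons remains open.

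## Appendix

## A Proofs

Throughout, $n$ is large. Unless stated otherwise, $C,c_0,c_1$ are positive constants that depend only on $\mu,\sigma,\lambda,c,m,K,\varepsilon,\bar d$, and $C,c_1$ may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm. Total variation is denoted by $\mathrm{TV}$, with finite sequences extended by zero. Finally, $\Delta^2g(k)=g(k+1)-2g(k)+g(k-1)$.

### Coordinates and moment bounds

Regard $F\in\mathbb R^K$ as a function on $\{\theta_1,\dots,\theta_K\}$, and use brackets for divided differences. Put $\delta_i=k_{i+2}-k_i$ and $\eta_i=\delta_i/n$, and define
$$D_iF=\eta_i^{1/2}[\theta_i,\theta_{i+1},\theta_{i+2}]F,\qquad JF=\big(F_1,\ [\theta_1,\theta_2]F,\ D_1F,\dots,D_{K-2}F\big).$$
For $K=1$, let $JF=F_1$. The map $J$ is a linear bijection of $\mathbb R^K$, and (3.1) is $D_1\hat{\boldsymbol\rho}$.

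Let $\|F\|=|JF|$. Successive first divided differences differ by $\eta_i^{1/2}D_iF$. Hence all of them, and all values of $F$, are bounded by $C\|F\|$. The Leibniz rule then gives, for pointwise products,
$$\|FF'\|\le C\|F\|\,\|F'\|. \tag{A.1}$$

Let $M_i$ be the piecewise linear hat function with support $[k_i,k_{i+2}]$ and peak $M_i(k_{i+1})=1$. If $F_l=n^{-2}g(k_l)$, summation by parts gives
$$D_iF=(n\delta_i)^{-1/2}\sum_kM_i(k)\Delta^2g(k). \tag{A.2}$$

For $u,v\in\mathbb R^n$, form the forward and backward sums as in (2.1), and center them at their sample means. Let $S_k(u,v)$ be the inner product of the centered forward sums of $u$ and the centered backward sums of $v$. Define $U_k(u,v)$ with forward sums for both, and $V_k(u,v)$ with backward sums for both. Put $\mathbf S=n^{-2}(S_{k_i})_{i\le K}$, and define $\mathbf U,\mathbf V$ likewise. Then
$$\hat{\boldsymbol\rho}=\mathbf S(x,y)\,\mathbf U(x,x)^{-1/2}\,\mathbf V(y,y)^{-1/2}.$$
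Each coordinate of $J\mathbf S$, $J\mathbf U$ or $J\mathbf V$ is a bilinear form $u^\top Av$. We call these $3K$ matrices the *coordinate matrices*.

**Lemma A.1.** *For the first two coordinates, $|A(p,q)|\le C/n$. For the coordinate $D_i$,*
$$|A(p,q)|\le C\big\{\eta_i^{1/2}n^{-1}+(n\delta_i)^{-1/2}\mathbf 1_{E_i}(p,q)\big\}. \tag{A.3}$$
*Here $E_i$ is the set where one of $p,\ q,\ n-p,\ n-q,\ |p-q|$ is within distance $3$ of $[k_i,k_{i+2}]\cup[2k_i,2k_{i+2}]$. In all cases $\|A\|_{HS}+\sum_p|A(p,p)|\le C$.*

*Proof.* Consider the integer intervals $I_p=[k,n-k]\cap[p-k,p-1]$ and $I'_q=[k,n-k]\cap[q,q+k-1]$. The matrix of $S_k$ has entries
$$\#(I_p\cap I_q')-\frac{\#I_p\,\#I'_q}{n-2k+1}.$$
The matrices of $U_k$ and $V_k$ have the same form, with $(I_p,I_q)$ and $(I'_p,I'_q)$.

Each cardinality is piecewise linear in $k$, with slopes bounded by $2$. Equating endpoints shows that its second difference vanishes unless one of the five listed numbers is within $3$ of $k$ or $2k$. For given $(p,q)$, this happens for a bounded number of $k$.

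Since $n-2k\ge2\varepsilon n$, the entries are $O(n)$ and their first differences are $O(1)$. Their second differences are $O(1)$ at these exceptional $k$, and $O(1/n)$ elsewhere. The entrywise bounds now follow, using (A.2). The set $E_i$ has $O(n\delta_i)$ points, of which $O(\delta_i)$ lie on the diagonal. This gives the last claim. ∎

We construct all perturbed models on one probability space. Take a Poisson random measure, independent of $Z$, with points $(t,z,e)$ and mean measure $dt\,dz\,N(0,\sigma^2)(de)$ on $\mathbb R\times(0,\infty)\times\mathbb R$. For a bounded function $\varphi$, keep the points with $z\le\lambda e^{Z(t)+\varphi(t)}$ as transactions, with shocks $e$. Call the resulting monthly data $x^\varphi,y^\varphi$. With $\nu_t=\lambda\int_{t-1}^te^{Z+\varphi}$ and sums over the days of month $j$,
$$\mathbb E[x_j^\varphi\mid Z]=\mu\sum_t\nu_t,\qquad \mathbb E[y_j^\varphi\mid Z]=\sum_t\big\{(\mu^2+\sigma^2)\nu_t+\mu^2\nu_t^2\big\}. \tag{A.4}$$

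We distinguish three types of vector $u=(u_1,\dots,u_n)$ *with bound $a$*.

1. The vector is deterministic, and $\max_j|u_j|\le an^{d-1/2}$.
2. Each $u_j$ is an integral of variables $e^X-\mathbb Ee^X$ against a deterministic signed measure of total variation at most $a$. Here $X$ is $Z(s)$ or $Z(s)+Z(t)$, with $s,t$ in month $j$.
3. Each $u_j$ is a function of $Z$ and of the Poisson points of month $j$, with $\mathbb E[u_j\mid Z]=0$ and $\|u_j\|_4\le a$.

We say that $u$ has *size $a$* if $n^du$ is a sum of one vector of each type, each with bound $a$. By (A.4), the vectors
$$u^0=n^{-d}(x-\mathbb Ex),\qquad v^0=n^{-d}(y-\mathbb Ey)$$
have size $C$.

For a sufficiently large constant $h$, put
$$\Gamma(l)=\mathbf 1\{|l|\le h\}+d(1+|l|)^{2d-1}+n^{2d-1}.$$
The sum of $\Gamma$ over any $\ell\le Cn$ consecutive integers is at most $C\ell^{2d}$, uniformly in $d\in[0,\bar d]$.

**Lemma A.2.** *Let $A$ be a coordinate matrix or its transpose.*

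*(a) If $u$ has one of the three types, with bound $a$, then for deterministic $g$,*
$$\Big\|\sum_pg_pu_p\Big\|_4^2\le Ca^2\sum_{p,q}|g_pg_q|\Gamma(p-q).$$

*(b) If $u,v$ have sizes $a,b$, then $\mathbb E|Au|^2\le Ca^2$ and $\|u^\top Av\|_2\le Cab$. For the coordinate $D_i$, we have $\|u^\top Av\|_2\le Cab\,\eta_i^d$.*

*(c) Let $u$ have type 3 with bound $a$. If $v$ has size $b$, or has type 3 with bound $b$, then $\|u^\top Av\|_2\le Cab$.*

*Proof.* We first show that vectors $u,v$ of the same type, with bound $1$, satisfy
$$|\mathbb E\,u_pv_qu_{p'}v_{q'}|\le C\{\Gamma(p-q)\Gamma(p'-q')+\Gamma(p-p')\Gamma(q-q')+\Gamma(p-q')\Gamma(q-p')\}. \tag{A.5}$$
For type 1 this follows from $\Gamma\ge n^{2d-1}$. For type 3 the expectation vanishes unless the indices are equal in pairs, and it is always at most $1$ in absolute value.

For type 2, take variables $X_1,\dots,X_4$ from months $p_1,\dots,p_4$, and put $\omega_{ij}=e^{\mathrm{cov}(X_i,X_j)}-1$. The covariance of $Z$ at lag $t\ge2/c$ is at most $Cd\,t^{2d-1}$. So $|\omega_{ij}|\le C\Gamma(2(p_i-p_j))$ for large $h$. The Gaussian moment generating function gives
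$$\mathbb E\prod_{i=1}^4(e^{X_i}-\mathbb Ee^{X_i})=\prod_{i=1}^4\mathbb Ee^{X_i}\ \sum_{\mathcal G}\prod_{ij\in\mathcal G}\omega_{ij},$$
where $\mathcal G$ runs over the graphs on four vertices with no isolated vertex. Such a graph contains a perfect matching or is a star. For a star with center $1$, one of $|p_1-p_3|$ and $|p_1-p_4|$ is at least $|p_3-p_4|/2$. Its term is therefore at most $C\Gamma(p_1-p_2)\Gamma(p_3-p_4)$. This proves (A.5), and (a) follows by taking $u=v$.

By (a) and the bound on sums of $\Gamma$, a vector $u$ of size $a$ satisfies
$$\sum_p\|(Au)_p\|_4^2\le Ca^2\|A\|_{HS}^2. \tag{A.6}$$
This gives the first claim of (b).

Let $\bar A$ be the symmetric majorant of $|A|$ in Lemma A.1. For $u,v$ of any two types, with bound $1$,
$$\mathbb E(u^\top Av)^2\le C\Big(\sum\bar A(p,q)\Gamma(p-q)\Big)^2+C\sum\bar A(p,q)\bar A(p',q')\Gamma(p-p')\Gamma(q-q'). \tag{A.7}$$
For equal types, use (A.5). For types 1 and 2, use $|u_pu_{p'}|\le\Gamma(p-p')$ and $|\mathbb Ev_qv_{q'}|\le C\Gamma(q-q')$. If $u$ has type 3 and $v$ is a function of $Z$, use (a) and
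$$\mathbb E(u^\top Av)^2=\sum_p\mathbb E\,u_p^2(Av)_p^2\le\sum_p\|(Av)_p\|_4^2 . \tag{A.8}$$

For $\bar A=C/n$, the right side of (A.7) is $O(n^{4d})$. Now consider (A.3). The set $E_i$ is a bounded union of horizontal, vertical and diagonal strips of width $O(\delta_i)$. On its diagonal strips, $|p-q|\ge\varepsilon n-3$. Hence
$$\sum\bar A(p,q)\Gamma(p-q)\le Cn^{2d}\eta_i^{1/2},\qquad \sum\bar A(p,q)\le C(n\delta_i)^{1/2},$$
and for every $(p,q)$,
$$\sum_{p',q'}\bar A(p',q')\Gamma(p-p')\Gamma(q-q')\le C\{\eta_i^{1/2}n^{4d-1}+(n\delta_i)^{2d-1/2}\}.$$
So (A.7) is $O(n^{4d}\eta_i^{2d})$, which proves (b).

For (c), apply (A.8) and (A.6) to the part of $v$ that is a function of $Z$. For two vectors of type 3, only paired indices contribute. Their contribution is bounded by a multiple of $(\sum_p|A(p,p)|)^2+2\|A\|_{HS}^2$. ∎

### Perturbations

A perturbation first replaces $Z$ by $Z+\varphi$, with $\varphi$ deterministic. It may then add to the shocks amounts that depend on the transaction times. We call a family of perturbations *admissible* if two conditions hold, uniformly in $n$ and over the family:

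- the Cameron–Martin norm of $\varphi$ is bounded;
- the sum of squares of the added amounts is bounded in probability.

For a function $g$, put $g^\circ(t)=c\int_{t-1/c}^tg$.

**Lemma A.3.** *(a) If $\mathbb Q$ is a mixture of the laws of an admissible family, then for any events $\mathcal A_n$ determined by the data, $\mathbb Q(\mathcal A_n)\to0$ if and only if $\mathbb P_d(\mathcal A_n)\to0$.*

*(b) Let $g$ have compact support. If $\int g^2\le C\ell^{2d}$ and $\mathrm{TV}(g)\le C\ell^{d-1/2}$ for some $\ell>0$, then $g^\circ$ has bounded Cameron–Martin norm.*

*(c) If $\sup|\varphi|\to0$, then $x^\varphi-x$ and $y^\varphi-y$, centered at their means, are sums of vectors of types 2 and 3 with bound $o(1)$.*

*Proof.* (a) The log likelihood ratio of each of the two steps is conditionally normal. Under the two laws being compared, it has mean $\pm s^2/2$ and variance $s^2$, with $s$ bounded in probability. Every sequence of laws from the family is therefore mutually contiguous with $\mathbb P_d$. The claim follows because a mixture probability lies between the infimum and the supremum over the family.

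(b) The spectral density of $Z$ is $s_d|b(\omega)|^2|\omega|^{-2d}$, where $b$ is the Fourier transform of $c\mathbf 1_{[0,1/c]}$ and $s_d$ is bounded below on $[0,\bar d]$. The squared norm of $g^\circ$ is thus at most $C\int|\hat g(\omega)|^2|\omega|^{2d}d\omega$. On $|\omega|\le1/\ell$, use Plancherel's identity. Elsewhere, use $|\hat g(\omega)|\le\mathrm{TV}(g)/|\omega|$.

(c) The type 2 part comes from (A.4). The perturbed and original data of a given month differ with probability $O(\sup|\varphi|)$, and both have bounded moments of every order. Their difference therefore tends to zero in $L^4$, which controls the type 3 part. ∎

We next define the perturbation of the ends of the sample. Let $L=\lfloor\varepsilon n\rfloor$. Put
$$\psi_s=b_n(L-s)^2(a_n-s),\qquad 0\le s\le L,$$
and $\psi_s=0$ for other integers $s$. Choose $a_n$ and $b_n>0$ so that $\sum\psi_s=0$ and $\sum\psi_s^2=n^2$. Then $a_n\sim L/4$, and $\psi_0/\sqrt n$ has a positive limit. For $1\le q\le n$, set
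$$f_q=\psi_{q-1}-\psi_q,\qquad \tilde f_q=f_{n+1-q}.$$
Uniformly in $q$, we have $f_q=n^{-1/2}\{f_\infty(q/n)+o(1)\}$ with $f_\infty$ Lipschitz on $[0,1]$. Extend $f_\infty$ to a compactly supported Lipschitz function on $\mathbb R$. Both $f$ and $\tilde f$ have size $C$ and Euclidean norm at most $C$.

The backward sums of $f$ are $\psi_{j-k}$, and the forward sums of $\tilde f$ are $\psi_{n-k-j}$. These sequences have mean zero and disjoint supports. Therefore
$$\mathbf S(\tilde f,f)=0,\qquad\mathbf U(\tilde f,\tilde f)=\mathbf V(f,f)=1. \tag{A.9}$$
Let $G$ be the $K\times n$ matrix defined by $Gu=J\mathbf S(u,f)$. Put $\tilde M_i(l)=2M_i(l/2)-M_i(l)$.

**Lemma A.4.** *(a) We have*
$$D_i\mathbf S(u,f)=(n\delta_i)^{-1/2}\sum_l\tilde M_i(l)\Big\{-\psi_0u_l+\sum_{q=1}^Lf_qu_{l+q}\Big\}. \tag{A.10}$$
*Every row of $G$ has Euclidean norm at most $C$ and total variation at most $C\delta^{-1/2}$.*

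*(b) $GG^\top\ge c_1I$.*

*(c) Let $\mu>0$. There are shifts $\varphi_\tau$, admissible for $\tau$ in any bounded set, with the following property. For fixed $\tau$, $\sup|\varphi_\tau|\to0$, and the three forms $\mathbf S,\mathbf U,\mathbf V$ of the data $n^{-d}(x^{\varphi_\tau},y^{\varphi_\tau})$ equal those of*
$$(\tau\tilde f+u^\tau,\ \tau^2f+v^\tau),$$
*where $u^\tau-u^0$ and $v^\tau-v^0$ have size $o(1)$.*

*Proof.* (a) Let $\chi(i)=\sum_{s\ge i}\psi_s$, which vanishes unless $0<i<L$. Put $w_u(l)=\sum_p\chi(p-l)u_p$. Then
$$S_k(u,f)=w_u(2k)-w_u(k),\qquad \Delta^2w_u(l)=-\psi_0u_l+\sum_{q=1}^Lf_qu_{l+q}. \tag{A.11}$$
The second difference of $k\mapsto w_u(2k)$ is $\Delta^2w_u(2k-1)+2\Delta^2w_u(2k)+\Delta^2w_u(2k+1)$. Thus (A.2) gives (A.10).

The rows of $G$ have the form $Af$, so their norms are bounded. Since $\mathrm{TV}(\chi)\le Cn^{3/2}$ and $\mathrm{TV}(\psi)\le Cn^{1/2}$, the first two rows have total variation $O(n^{-1/2})$. By (A.10), the row for $D_i$ has total variation at most
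$$(n\delta_i)^{-1/2}\,\mathrm{TV}(\tilde M_i)\Big(\psi_0+\sum_q|f_q|\Big)\le C\delta_i^{-1/2}.$$

(b) It suffices to solve $Gu=z$ with $|u|\le C|z|$, since then $|z|^2\le C|G^\top z|\,|z|$. Let $F=J^{-1}z$.

We first interpolate $F$. The functions $m_i(\theta)=\eta_i^{-1/2}M_i(n\theta)$ have Gram matrix at least $I/6$ in $L^2$. Indeed, an affine function with endpoint values $a,b$ on an interval of length $\ell$ has squared norm at least $\ell(a^2+b^2)/6$. Also, $D_i\Phi=\int m_i\Phi''$ for $\Phi$ in the Sobolev space $H^2$. Choose $\Phi''$ in the span of the $m_i$ so that $D_i\Phi=D_iF$, and choose the affine part to match the first two coordinates. Multiplying by a fixed smooth cutoff gives a function on $[0,1/2]$ with
$$\Phi(\theta_i)=F_i,\qquad \Phi=0\text{ on }[0,\varepsilon/2],\qquad\|\Phi\|_{H^2}\le C|z|.$$

The sum $W(t)=\sum_{l\ge1}\Phi(2^{-l}t)$ has a bounded number of nonzero terms on $[0,1]$, and $W(2\theta_i)-W(\theta_i)=F_i$. Multiply it by a fixed smooth cutoff equal to $1$ on $[0,1-2\varepsilon]$ and to $0$ on $[1-\varepsilon,\infty)$. Then $w(l)=n^2W(l/n)$ satisfies $\sum_{l\ge1}|\Delta^2w(l)|^2\le Cn|z|^2$.

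Now solve $\Delta^2w_u(l)=\Delta^2w(l)$ for $l=n,\dots,1$, with $u_l=0$ for $l>n$. By (A.11), the matrix of this system is $-\psi_0(I-T)$, where $T$ is strictly triangular with entries bounded by $C/n$. The entries of $(I-T)^{-1}-I$ are at most $(C/n)(1+C/n)^n$ in absolute value. Hence $|u|\le C|z|$. Both $w_u$ and $w$ vanish for $l\ge n$, so they are equal, and $Gu=z$.

(c) Let $\beta_x,\beta_y$ be the derivatives at zero of $\mathbb Ex_j^\varphi,\mathbb Ey_j^\varphi$ with respect to a constant shift $\varphi$. By (A.4), they are positive and bounded away from $0$ and $\infty$. Take $\varphi_\tau=g^\circ$, where
$$g(t)=n^{d-1/2}\Big\{\frac{\tau^2}{\beta_y}f_\infty\Big(\frac t{mn}\Big)+\frac{\tau}{\beta_x}f_\infty\Big(1-\frac t{mn}\Big)\Big\}. \tag{A.12}$$
Lemma A.3(b) applies with $\ell=n$. Up to uniform errors $o(n^{-1/2})$, the means of $n^{-d}x$ and $n^{-d}y$ change by
$$\tau\tilde f+\tau^2(\beta_x/\beta_y)f\qquad\text{and}\qquad\tau^2f+\tau(\beta_y/\beta_x)\tilde f .$$
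Forward sums never use the first $L$ months, and backward sums never use the last $L$. So the second term of each expression can be dropped. Lemma A.3(c) controls the centered parts. ∎

**Lemma A.5.** *Let $T_n$ be a statistic, and let $T_n^\tau$ be its value under an admissible family indexed by $\tau\in[0,1]$. Suppose that $T_n^\tau=p_n(\tau)+o_p(1)$ for each $\tau$. Here $p_n$ is a random polynomial of fixed degree $\ell\ge1$, whose leading coefficient is bounded away from zero in probability. Then $T_n$ is bounded away from zero in probability.*

*Proof.* Let $a$ be the leading coefficient. If $|p_n(\tau)|\le s$, then $\tau$ is within $(s/|a|)^{1/\ell}$ of a complex root. Such real $\tau$ have measure at most $2\ell(s/|a|)^{1/\ell}$. Let $s_n\to0$. For each $s>0$,
$$\limsup_n\int_0^1\mathbb P(|T_n^\tau|\le s_n)\,d\tau\le\limsup_n\mathbb E\min\{1,\,2\ell(s/|a|)^{1/\ell}\}.$$
The right side tends to zero with $s$. Apply Lemma A.3(a). ∎

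### Proof of Theorem 3.1

Suppose first that $\mu>0$. For a pair $(u,v)$, abbreviate $\mathbf S=\mathbf S(u,v)$, $\mathbf U=\mathbf U(u,u)$ and $\mathbf V=\mathbf V(v,v)$. Let $S,U,V$ be their values at the middle horizon, and put
$$T=\eta^{-d}\big\{2UV\,D_1\mathbf S-SV\,D_1\mathbf U-SU\,D_1\mathbf V\big\}.$$
At $(u^0,v^0)$, Lemma A.2(b) shows that $T$, $\|\mathbf S\|$, $\|\mathbf U\|$ and $\|\mathbf V\|$ are $O_p(1)$. The values of the forms at the three horizons thus differ by $O_p(\eta)$. If $U$ and $V$ are bounded away from zero in probability, Taylor expansion of both slopes in (3.1) about the middle horizon gives
$$\eta^{-d}D=\frac{T}{2(UV)^{3/2}}+O_p(\eta^{1/2-d}).$$
It therefore suffices to show that $U$, $V$ and $T$ are bounded away from zero in probability.

Apply the shifts $\varphi_\tau$. By Lemmas A.4(c) and A.2(b), the three statistics are within $o_p(1)$ of their values at $(\tau\tilde f+u^0,\tau^2f+v^0)$. These values are polynomials in $\tau$. By (A.9), $U$ and $V$ are monic of degrees $2$ and $4$. The degrees of $S$, $D_1\mathbf S$, $D_1\mathbf U$ and $D_1\mathbf V$ are at most $2,2,1$ and $2$. Hence $T$ has degree at most $8$, and its coefficient of $\tau^8$ is $2\eta^{-d}D_1\mathbf S(u^0,f)$.

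By Lemma A.5, it remains to bound this coefficient away from zero. Lemma A.2(a) gives $\|\sum_qf_qu^0_{l+q}\|_2\le C$. So (A.10) yields
$$\eta^{-d}D_1\mathbf S(u^0,f)=-\frac{\psi_0}{\sqrt n}\,Y+O_p(\eta^{1/2-d}),\qquad Y=\delta^{-1/2-d}\sum_l\tilde M_1(l)(x_l-\mathbb Ex_l).$$
The two hats in $\tilde M_1$ have disjoint supports because $\eta\to0$. We have $\sum\tilde M_1=3\delta/2$ and $\sum\tilde M_1^2\ge\delta/4$. By passing to subsequences, we need only consider two cases.

*Case 1: $\delta$ is bounded.* Condition on $N$. If some month with $\tilde M_1(l)\ne0$ contains a transaction, then $Y$ is normal with variance bounded below. Otherwise $Y=-\tfrac32\delta^{1/2-d}\,\mathbb Ex_1$, and $\mathbb Ex_1=\mu m\lambda e^{1/2}>0$. So $Y$ is bounded away from zero in probability.

*Case 2: $\delta\to\infty$.* Let $g$ equal $\tau\delta^{d-1/2}\tilde M_1(j)$ on month $j$. The shifts $g^\circ$ tend to zero uniformly, and are admissible by Lemma A.3(b) with $\ell=\delta$. They change the mean of $Y$ by
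$$\tau\beta_x\,\delta^{-1}\sum\tilde M_1^2+O(\delta^{-1}+\delta^{d-1/2}).$$
By Lemmas A.3(c) and A.2(a), they change its centered part by $o_p(1)$. Lemma A.5 applies with degree one. This completes the proof for $\mu>0$.

Now let $\mu=0$ and $\delta\to\infty$. Use the pair $(x,v^0)$, and omit the factor $\eta^{-d}$ throughout. The vector $x$ has type 3 with bound $C$, so all the forms are $O_p(1)$ by Lemma A.2(b,c).

Let $N_j$ be the number of transactions in month $j$. Define $\varphi$ using only the first term of (A.12), and then add $\tau\tilde f_j/\mathbb EN_1$ to every shock in month $j$. The added amounts have a sum of squares with bounded mean, so this family is admissible. The second step changes $y$ only in the last $L$ months, which the backward sums do not use. The returns become
$$x+\tau\tilde f+(x^\varphi-x)+\big(\tau\tilde f_j(N_j^\varphi/\mathbb EN_1-1)\big)_j .$$
The third term has type 3 with bound $o(1)$, and the fourth has size $o(1)$. By Lemma A.2(b,c), the polynomial argument above still applies. The leading coefficient of $T$ is now
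$$-2\psi_0(n\delta)^{-1/2}\sum_l\tilde M_1(l)x_l+o_p(1).$$
Given $N$, the variable $\delta^{-1/2}\sum\tilde M_1(l)x_l$ is normal with variance $\sigma^2\delta^{-1}\sum\tilde M_1(l)^2N_l$. This conditional variance has mean bounded below. Its own variance is $O(\delta^{2d-1})$ by Lemma A.2(a). The leading coefficient is therefore bounded away from zero in probability. ∎

### Two lemmas for the lower bound

Let $\Psi_\tau(u,v)$ denote $\tau J\hat{\boldsymbol\rho}$ computed from the pair $(\tau\tilde f+u,\tau^2f+v)$. By (A.9),
$$\Psi_\tau=J\Big[\Big(q_1+\frac{q_2}\tau+\frac{q_3}{\tau^2}\Big)\Big(1+\frac{2q_4}\tau+\frac{q_5}{\tau^2}\Big)^{-1/2}\Big(1+\frac{2q_6}{\tau^2}+\frac{q_7}{\tau^4}\Big)^{-1/2}\Big], \tag{A.13}$$
where
$$q(u,v)=\big(\mathbf S(u,f),\ \mathbf S(\tilde f,v),\ \mathbf S(u,v),\ \mathbf U(\tilde f,u),\ \mathbf U(u,u),\ \mathbf V(f,v),\ \mathbf V(v,v)\big).$$
Call $(u,v)$ *$M$-tame* if $|w^\top Aw'|$, $|Aw|$ and $|A^\top w|$ are at most $M$, for every coordinate matrix $A$ and all $w,w'\in\{u,v\}$.

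**Lemma A.6.** *For every $M$ there are $C_M$ and $\tau_M$, independent of $n$, such that the following hold for $\tau\ge\tau_M$.*

*(a) On the set $\max_i\|q_i\|\le M$, the function $\Psi_\tau-Jq_1$ of $q$ is bounded by $C_M/\tau$ and has Lipschitz constant at most $C_M/\tau$.*

*(b) If $(u,v)$ is $M$-tame, the same two bounds hold for*
$$(s,s')\mapsto\Psi_\tau(u+s,v+s')-G(u+s),\qquad |s|,|s'|\le M .$$

*Proof.* For (a), expand the inverse square roots in (A.13) in binomial series, and apply (A.1) to each term. For (b), each coordinate of $Jq_i(u+s,v+s')$ is a polynomial of degree at most two in $(s,s')$. By tameness and Lemma A.1, it is bounded and Lipschitz with constants depending only on $M$. Now apply (a). ∎

Let $\mathsf N^\varphi$ be the diagonal matrix whose $j$th entry is $1$ if month $j$ contains a transaction under the shift $\varphi$, and $0$ otherwise.

**Lemma A.7.** *There are $c_0>0$ and an event $\Omega_0$ of probability at least $c_0$ on which $G\mathsf N^\varphi G^\top\ge c_0I$ for all $\varphi$ with $\sup|\varphi|\le1$.*

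*Proof.* By monotonicity, it suffices to take $\varphi\equiv-1$. By Jensen's inequality, the integrated intensity of a month is at least $\lambda m\,e^{X-1}$, where $X$ is centered normal with variance at most one. A union bound shows that, with probability at least $1/2$, any $K$ given months all have integrated intensity above a fixed constant. So the probability that they all contain a transaction is bounded below, uniformly over the choice of months.

The Cauchy–Binet formula and Lemma A.4(b) now bound $\mathbb E\det(G\mathsf N^\varphi G^\top)$ from below. All eigenvalues of this matrix lie in $[0,C]$, and the claim follows. ∎

### Proof of Theorem 4.1

Constants may now also depend on the bound for $d_n\log(1/\eta)$. We will choose $\tau$ large and then let $n\to\infty$. For each fixed $\tau$ and large $n$, the vectors $u^\tau,v^\tau$ have size $C$, where $C$ does not depend on $\tau$.

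We use the following perturbation of the shocks. After a shift $\varphi$, take $\xi\in\mathbb R^K$ and put $s(\xi)=\mathsf N^\varphi G^\top\xi$. Add $s_j(\xi)$ to the first shock of month $j$, if there is one. This is admissible for bounded $\xi$. It adds $s(\xi)$ to $x^\varphi$ and $s'(\xi)$ to $y^\varphi$, where
$$s'_j=2r_{(j)}s_j+s_j^2$$
and $r_{(j)}$ is the return on the day of that shock. Since $r_{(j)}^2\le y_j^\varphi$, both $s$ and $s'$ are bounded and Lipschitz on any ball, with constants depending only on the radius and on
$$\Xi=\sum_{i,j}G_{ij}^2\,y_j^\varphi .$$
Moreover, $\mathbb E\,\Xi\le C$ when $\sup|\varphi|\le1$.

**Step 1: a lower density bound when $n^d$ is bounded.** This case includes $d=0$, and constants in this step may depend on the bound for $n^d$. Apply $\varphi_\tau$. By Lemma A.2(b), we can choose $M$, independent of $\tau$, so that
$$\Omega=\Omega_0\cap\{(u^\tau,v^\tau)\text{ is $M$-tame}\}\cap\{\Xi\le M\}$$
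has probability at least $c_0/2$. On $\Omega$ we have $|Gu^\tau|\le CM$.

Perturb the shocks, with $\xi$ independent and uniform on a ball of fixed radius at least $n^d(CM+2)/c_0$. By Lemma A.6(b), the resulting value of $\tau J\hat{\boldsymbol\rho}$ on $\Omega$ is
$$\Psi(\xi)=Gu^\tau+n^{-d}\Sigma\xi+\mathcal R(\xi),\qquad\Sigma=G\mathsf N^{\varphi_\tau}G^\top\ge c_0I .$$
For large $\tau$, the remainder $\mathcal R$ is bounded by $1$ and has Lipschitz constant at most $1$.

If $|z|\le1$, the map $\xi\mapsto n^d\Sigma^{-1}\{z-Gu^\tau-\mathcal R(\xi)\}$ sends the ball into itself, so it has a fixed point. Thus the image of $\Psi$ contains the unit ball. Since $\Psi$ has a bounded Lipschitz constant, $\mathrm{Leb}(\Psi^{-1}(\mathcal A))\ge c_1\mathrm{Leb}(\mathcal A)$ for every Borel subset $\mathcal A$ of the unit ball. Lemma A.3(a) now gives, for every sufficiently large fixed $\tau$,
$$\mathbb P_d(J\hat{\boldsymbol\rho}\in\mathcal A_n)\to0\quad\Longrightarrow\quad\mathrm{Leb}\big(\mathcal A_n\cap\{|z|\le1/\tau\}\big)\to0 . \tag{A.14}$$

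**Step 2: an upper density bound when $n^d\to\infty$.** The shocks now move the correlations only by $O(n^{-d})$, so we also randomize the intensity. Since $\eta^{-d}$ is bounded, we have $n^d\le C\delta^d$, and hence $\delta\to\infty$.

Let $g_l$ be the step function equal to $G_{lj}$ on month $j$. Take $\zeta$ and $\xi$ uniform on the unit ball of $\mathbb R^K$, independent of each other and of everything else. Shift $Z$ by
$$\varphi=\varphi_\tau+n^d\sum_{l=1}^K\zeta_l\,g_l^\circ ,$$
and then perturb the shocks using $\xi$. Lemma A.4(a) and Lemma A.3(b), with $\ell=\delta$, show that this family is admissible. Also, $\sup|\varphi|\to0$ uniformly in $\zeta$.

Before the shocks are perturbed, $\tau J\hat{\boldsymbol\rho}=\Psi_\tau(u(\zeta),v(\zeta))$, where
$$u(\zeta)=u^\tau+n^{-d}(x^\varphi-x^{\varphi_\tau}),\qquad v(\zeta)=v^\tau+n^{-d}(y^\varphi-y^{\varphi_\tau}).$$
Let $\bar u(\zeta),\bar v(\zeta)$ be their conditional means given $(Z,\zeta)$, and put $\bar\Psi(\zeta)=\Psi_\tau(\bar u(\zeta),\bar v(\zeta))$.

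*Dependence on $\zeta$.* The vectors $\bar u(0),\bar v(0)$ have size $C$. Let $\Lambda_j=\lambda\int_{\text{month }j}e^Z$. By (A.4),
$$\frac{\partial\bar u_j}{\partial\zeta_l}=\mu\lambda\int_{\text{month }j}e^{Z+\varphi}g_l^\circ .$$
This derivative and $\partial\bar v_j/\partial\zeta_l$ are bounded in absolute value by $C(\Lambda_j+\Lambda_j^2)\max_{|i-j|\le h}|G_{li}|$. So $\zeta\mapsto(\bar u,\bar v)$ has a Euclidean Lipschitz constant that is bounded in $L^2$, independently of $\tau$.

The $(i,l)$ entry of the Jacobian of $G\bar u$ is
$$\mu\sum_jG_{ij}G_{lj}\Lambda_j+O_p\big(\sup|\varphi|+\delta^{-1}\big),$$
uniformly in $\zeta$. Here we used $\max_j|G_{ij}|\cdot\mathrm{TV}(g_l)\le C/\delta$. The weights $G_{ij}G_{lj}$ are $O(1/\delta)$ and have bounded absolute sum. By Lemma A.2(a), splitting at lag $\delta$, the displayed sum has variance $O(\delta^{2d-1})$. The Jacobian is therefore $\beta_xGG^\top+o_p(1)$, uniformly in $\zeta$.

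Now apply Lemmas A.4(b) and A.6(b). We can choose $M$, and then any large $\tau$, so that the following hold on an event $\Omega_1$ that depends only on $Z$ and has probability at least $1-c_0/4$. The pair $(\bar u(0),\bar v(0))$ is $M$-tame, the map $\zeta\mapsto(\bar u,\bar v)$ is $M$-Lipschitz, and
$$|\bar\Psi(\zeta)-\bar\Psi(\zeta')|\ge c_1|\zeta-\zeta'|\qquad\text{for }|\zeta|,|\zeta'|\le1 . \tag{A.15}$$

*The conditional noise.* For each $\zeta$, the vectors $u(\zeta)-\bar u(\zeta)$ and $v(\zeta)-\bar v(\zeta)$ have size $Cn^{-d}$. Expand each bilinear form about $(\bar u(\zeta),\bar v(\zeta))$. Use the Cauchy–Schwarz inequality for the terms containing $\bar u(\zeta)-\bar u(0)$ or $\bar v(\zeta)-\bar v(0)$, and Lemma A.2(b) throughout. This gives a constant $M'$, independent of $\tau$, and an event $\Omega_2$, independent of $\xi$, with probability at least $1-c_0/4$, such that on $\Omega_1\cap\Omega_2$:

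- the pair $(u(\zeta),v(\zeta))$ is $M'$-tame, and $\Xi\le M'$;
- $\|q_i(u(\zeta),v(\zeta))-q_i(\bar u(\zeta),\bar v(\zeta))\|\le M'n^{-d}$ for all $i$.

*Dependence on $\xi$.* The event $\Omega=\Omega_0\cap\Omega_1\cap\Omega_2$ has probability at least $c_0/2$. Let $\Psi(\xi)$ be the final value of $\tau J\hat{\boldsymbol\rho}$. For large $\tau$, Lemmas A.6 and A.7 give, on $\Omega$,
$$|\Psi(\xi)-\Psi(\xi')|\ge\tfrac12c_0n^{-d}|\xi-\xi'|,\qquad|\Psi(\xi)-\bar\Psi(\zeta)|\le Cn^{-d},\qquad|\Psi(\xi)|\le C,$$
with $C$ independent of $\tau$. Integrating first over $\xi$, we obtain for every Borel set $\mathcal A$
$$\mathbb P(\Omega,\ \Psi\in\mathcal A)\le Cn^{dK}\int_{\mathcal A}\mathbb P\big(\Omega_1,\ |\bar\Psi(\zeta)-z|\le Cn^{-d}\big)\,dz .$$
By (A.15), the probability under the integral is at most $Cn^{-dK}$. Hence
$$\mathbb P(\Omega,\ \Psi\in\mathcal A)\le C\,\mathrm{Leb}\big(\mathcal A\cap\{|z|\le C\}\big). \tag{A.16}$$

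**Step 3: conclusion.** Suppose that the smallest possible sum of error probabilities tends to zero along a subsequence. Nonrandomized tests attain this minimum, and $J$ is a bijection. So there are Borel sets $\mathcal A_n$ with
$$\mathbb P_0(J\hat{\boldsymbol\rho}\in\mathcal A_n)\to0,\qquad\mathbb P_{d_n}(J\hat{\boldsymbol\rho}\notin\mathcal A_n)\to0 .$$
By (A.14) with $d=0$, there is a fixed ball $\mathcal B$ about the origin with $\mathrm{Leb}(\mathcal A_n\cap\mathcal B)\to0$. Pass to a further subsequence along which $n^{d_n}$ is bounded or tends to infinity.

In the first case, (A.14) with $d=d_n$ shows that the complement of $\mathcal A_n$ also has vanishing measure in a ball about the origin. This is impossible.

In the second case, take $\tau$ in Step 2 so large that $\{|z|\le C/\tau\}\subset\mathcal B$. By (A.16), the perturbed probability that $J\hat{\boldsymbol\rho}\notin\mathcal A_n$ is at least $c_0/2-o(1)$. This contradicts Lemma A.3(a). ∎

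### Proof of Theorem 4.2

If $d_n\log(1/\eta)$ does not tend to infinity, it is bounded along a subsequence. The proof of Theorem 4.1 applies along that subsequence.

If it tends to infinity, then $K\ge3$, $\eta\to0$ and $\eta^{d_n}\to0$. Compute $D$ from three horizons with range $\delta$, and reject when $|D|\le\eta^{d_n/2}$. By Theorem 3.1, both error probabilities tend to zero. ∎

### Proof of Corollary 4.3

Theorem 3.1 says that $\log|D|=d^*\log\eta+O_p(1)$ along every sequence in $[0,\bar d]$. This gives (i) and (ii). For (iii), put $d_n=2M/\log(1/\eta)$ and apply Theorem 4.1 to the test that rejects when $\tilde d\ge d_n/2$. ∎
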